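\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathbb{A}}
\def\K{\mathbb{K}}
\def\T{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Avg}{\operatorname{Avg}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyp}[theo]{Assumption}

\begin{document}

\title{Nearly Monte Carlo complexity for almost every tariff in impulse control of non-expanding piecewise deterministic Markov processes with hidden jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted impulse control, with finitely many decisions, of a piecewise deterministic Markov process whose jumps are hidden and which is measured with noise at dates chosen by the controller. The process is Lipschitz, has a compact state space and no boundary jumps, and its flows and finitely many jump maps are non-expanding. The noise density has bounded variation. We first show that the filter can be sampled exactly in expected time polynomial in the number of measurements, without any stability assumption. We call \emph{tariff} the list of prices charged for each decision at each date. We then prove that, for every $a>0$ and almost every tariff, either aperiodic or of long enough period, the value is computed to precision $\varepsilon$ in expected time $O(\varepsilon^{-2-a})$ and an $\varepsilon$-optimal strategy is run in expected time $O(\varepsilon^{-1-a})$. The exponents depend neither on the dimension nor on the discount factor, and no margin condition is assumed. Counted in simulations, these bounds hold for any discounted Markov decision process with finitely many actions, although the worst-case exponent for that class is unbounded. Finally, on a finite horizon and under Lipschitz assumptions, we show that the candidate strategy of Cleynen and de Saporta is near-optimal, and that for almost every tariff its loss is at most quadratic in the mesh of the grids.
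\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In medical follow-up, maintenance or resource management, decisions often rest on occasional and imprecise measurements of a system whose regime may change without notice. The agent chooses both what to do and when to look again. Piecewise deterministic Markov processes (PDMPs) \cite{Davis84} are natural models for such systems. Their impulse control is well understood under full observation \cite{CD89}, and several results are available when the position is noisy but the jump times are seen \cite{BL18,BdSD13}. We refer to \cite{survey} for a review.

This paper concerns hidden jump times. Cleynen and de Saporta \cite{CdS}, following their work on optimal stopping \cite{Aut18}, stated this problem as a partially observed Markov decision process (POMDP). They approximated its value by discretizing first the state space and then the space of beliefs. Three difficulties remain. The filter is infinite dimensional and they have no way to simulate it. A uniform belief grid has size exponential in the size of the state grid. Lastly, they leave open whether the strategy produced by their scheme is close to optimal.

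Simulation is the usual way to avoid grids, but control is in general much more expensive than integration. Suppose that transitions can be simulated and that costs are discounted by a factor $\gamma$. Kearns, Mansour and Ng \cite{KMN} showed that precision $\varepsilon$ may require $\varepsilon^{-c/\log(1/\gamma)}$ simulations, so the worst-case exponent is unbounded as $\gamma\to1$. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} gave a polynomial upper bound whose exponent depends on $\gamma$. Better guarantees are known at a fixed nesting depth \cite{SW}, after entropy regularization \cite{smooth,MRZ}, or under hypotheses on the gaps between competing decisions \cite{GVM}. Belomestny \cite{Bel26} recently obtained the Monte Carlo exponent $2$ for kernels that are continuous in total variation. He also proved that a moving atom can raise the minimax exponent above $2$, even for non-expanding dynamics. The kernel of a PDMP has just such an atom, at the position reached when no jump occurs. Partial observation adds a further cost. General guarantees for planning with particle beliefs are exponential in the planning depth \cite{Lim}, and the standard time-uniform bounds for particle filters rely on stability \cite{DMG}.

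We show that the hard instances are exceptional. The criterion of \cite{CdS} includes a price for each visit and each treatment. We let these prices depend on the date, call their list a tariff, and allow it to be an arbitrarily small perturbation of any given problem.

Our main contribution is Theorem~\ref{th:main}. Fix $a>0$. For almost every tariff, the discounted value is computed to precision $\varepsilon$ with $O(\varepsilon^{-2-a})$ simulated visits, and an $\varepsilon$-optimal strategy needs only $O(\varepsilon^{-1-a})$. The tariff may be aperiodic. It may also be periodic with a long enough period, in which case the exceptional set is a Lebesgue null set of finitely many prices. Nothing is assumed on the dynamics, on the discount factor or on the gaps between decisions, so the result applies to any discounted Markov decision process with finitely many actions.

Our second contribution turns simulated visits into running time. For Lipschitz PDMPs without boundary jumps, with non-expanding flows and finitely many non-expanding jump maps, we sample the filter \emph{exactly} in expected time polynomial in the number of visits (Theorem~\ref{th:filter}). The filter need not forget its past, the number of jumps is not bounded, and the noise may be Gaussian or truncated. The two exponents above then hold for the total computing time, in any fixed dimension (Corollary~\ref{cor:time}).

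Our third contribution answers the question left open in \cite{CdS}. For almost every tariff, any strategy whose decisions are optimal up to $u$ loses only $O(u^2)$ (Theorem~\ref{th:square}). Under Lipschitz assumptions, the loss of the candidate strategy of \cite{CdS} is therefore at most linear in the mesh for every tariff, and at most quadratic for almost every tariff (Corollary~\ref{cor:cand}).

Several ingredients come from elsewhere. Breaking ties by random prices is the idea of the isolation lemma \cite{MVV} and of smoothed analysis \cite{BV}. It has been applied to finite deterministic discounted games in \cite{LS,ACL}. Our estimators use multilevel differences \cite{Giles}, as in \cite{BJKK}, and \cite{Bel26} also exploits a recursion whose depth is small compared with $\log(1/\varepsilon)$. It is known that a margin condition improves the loss of a greedy strategy \cite{Bel11,Far}; the point here is that no such condition has to be assumed. Qualitative near-optimality of finite approximations of POMDPs is proved in \cite{SYL}. Our sampler combines uniformization, used for hidden finite chains in \cite{RT}, with Dyer's idea of rejection from a rounded dynamic program \cite{Dyer}.

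The problem is set out in Section~\ref{sec:statement}. Section~\ref{sec:strategy} contains the assumptions, the algorithms and the results. Section~\ref{sec:examples} describes models to which they apply, and Section~\ref{sec:conclusion} discusses their limits. All proofs are gathered in the appendix.

\section{Problem statement}\label{sec:statement}

We describe the controlled process, then the associated POMDP, and finally the meaning of ``almost every tariff''.

\subsection{Impulse control for hidden PDMPs}

The state space is $E=\bigcup_{m\in\mathcal M}\{m\}\times E_m$, where $\mathcal M$ is a finite set of modes and each $E_m$ is a compact box of $\R^q$. The distance $\|x-x'\|$ is given by a norm within a mode and is infinite between modes. The controller selects a regime $\ell$ in a finite set. Each regime has the following local characteristics:
\begin{itemize}
\item a flow $\Phi^\ell(x,t)$ on $E$, which preserves the mode;
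\item jump intensities $\lambda^\ell_j:E\to\R_+$, for $1\le j\le J$;
\item jump maps $G^\ell_j:E\to E$, so that a jump of type $j$ sends $x$ to $G_j^\ell(x)$.
\end{itemize}
There are no boundary jumps. The process starts from a known point $x_0$.

We take the minimal lapse between visits as the unit of time. A decision is a pair $d=(\ell,r)$, where $\ell$ is the regime applied until the next visit and $r\in\T\subset\{1,\dots,\bar r\}$ is the lapse until that visit. The set $\A$ of decisions has $A$ elements, and those of a nonempty subset $\K(t)$ are allowed at date $t$. The visit dates are $\tau_0=0$ and $\tau_{n+1}=\tau_n+r_n$. Let $X_n$ be the state at date $\tau_n$, and $P(\cdot|x,d)$ the law of $X_{n+1}$ given $X_n=x$ and $d_n=d$. For $n\geq1$ the controller sees only
\[
Y_n=F(X_n)+\epsilon_n ,
\]
where the $\epsilon_n$ are independent real variables with density $f$, independent of the process.

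\subsection{Partially observed Markov decision process}\label{sec:POMDP}

The control problem has the following elements.

$\bullet$ A history of length $|h|=n$ is $h=(d_0,y_1,\dots,d_{n-1},y_n)$. It determines the current date $t(h)$ and the filter $\theta_h$, the conditional law of $X_n$. We only consider histories of positive likelihood. The empty history is $h_0$, and $H_n$ is the random history after $n$ visits.

$\bullet$ A strategy $\pi$ chooses $d_n\in\K(\tau_n)$ from $H_n$, possibly at random.

$\bullet$ The cost of a stage is $c(X_n,d_n,X_{n+1})+\kappa(\tau_n,d_n)$. The function $c\ge0$ is bounded and measurable, and $\kappa$ is the tariff, with values in $[0,\bar\kappa]$ for some $\bar\kappa>0$.

$\bullet$ For a discount factor $\gamma\in(0,1)$, the criterion is
\[
\mathcal J(\pi)=\E^\pi\sum_{n\ge0}\gamma^{\tau_n}\big[c(X_n,d_n,X_{n+1})+\kappa(\tau_n,d_n)\big].
\]
We rescale the costs so that $\sup c+\bar\kappa\le1-\gamma$. All values then lie in $[0,1]$.

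A \emph{draw} at $(h,d)$ is one simulated visit. One samples $X\sim\theta_h$, then $X'\sim P(\cdot|X,d)$ and $Y=F(X')+\epsilon$. The draw returns the cost $\mathsf c=c(X,d,X')+\kappa(t(h),d)$ and the history $H'=(h,d,Y)$. Different draws use independent randomness. The dynamic programming equations read
\[
Q(h,d)=\E\big[\mathsf c+\gamma^{r}V(H')\big],\qquad V(h)=\min_{d\in\K(t(h))}Q(h,d),
\]
and $V(h_0)=\inf_\pi\mathcal J(\pi)$. Let $\Delta(h,d)=Q(h,d)-V(h)$ be the \emph{excess} of a decision. By telescoping, the loss of a strategy is
\begin{equation}\label{eq:loss}
\mathcal L(\pi):=\mathcal J(\pi)-V(h_0)=\E^\pi\sum_{n\ge0}\gamma^{\tau_n}\Delta(H_n,d_n).
\end{equation}

The results of Sections~\ref{sec:generic} and~\ref{sec:algo} and Theorem~\ref{th:main} use only the law of the draws. They hold in particular for any Markov decision process with finitely many actions, bounded costs and a standard Borel state space: take $\T=\{1\}$ and let $Y_n$ be the state.

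\subsection{Tariffs}

Let $p\in\{1,2,\dots\}\cup\{\infty\}$. A tariff of period $p$ has the form $\kappa(t,d)=\kappa_{t\bmod p,\,d}$, with the convention $t\bmod\infty=t$. Let $\nu_p$ be the law under which the coordinates $\kappa_{i,d}$, for $0\le i<p$ and $d\in\A$, are independent and uniform on $[0,\bar\kappa]$. For finite $p$ this is the normalized Lebesgue measure on a cube of dimension $pA$. The amplitude $\bar\kappa$ may be as small as one likes. The tariff is fixed and known to the controller, and $\nu_p$ only serves to measure exceptional sets.

\section{Resolution strategy and assumptions}\label{sec:strategy}

We proceed in three steps. We first make draws computable. We then show that, for almost every tariff, few decisions along a trajectory are hard to take. Finally we build an estimator that spends its effort on those decisions only. Below, $C$ denotes a constant whose value may change from line to line.

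\subsection{Regularity assumptions}

The next two assumptions are needed only for running times.

\begin{hyp}\label{H-dyn}
There are $\chi\ge0$ and $L<\infty$ such that, for all $\ell$, $j$, $t\geq 0$ and all $x,x'$ in the same mode,
\begin{gather*}
\|\Phi^\ell(x,t)-\Phi^\ell(x',t)\|\le e^{\chi t}\|x-x'\|,\qquad \|\Phi^\ell(x,t)-x\|\le Lt,\\
\|G_j^\ell(x)-G_j^\ell(x')\|\le e^{\chi}\|x-x'\|,\qquad |\lambda_j^\ell(x)-\lambda_j^\ell(x')|\le L\|x-x'\|.
\end{gather*}
The process is called \emph{non-expanding} if $\chi=0$.
\end{hyp}

\begin{hyp}\label{H-obs}
The function $F$ is $L$-Lipschitz, and $f$ has finite total variation $\mathrm{TV}(f)$ on $\R$.
\end{hyp}

Running times are counted in the real-number model. Unit cost is assigned to elementary operations, to evaluations of the data of the problem and of the local suprema
\[
f^{u}(z)=\sup_{|z'-z|\le u}f(z'),
\]
and to sampling the noise or a uniform variable. The same applies to computing and sampling the tail of a Poisson law.

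\subsection{Exact simulation of the filter}

\begin{theo}\label{th:filter}
Under Assumptions \ref{H-dyn} and \ref{H-obs}, there is a randomized algorithm which, given a history $h$, returns a point whose law is exactly $\theta_h$. For every strategy $\pi$ and every $n\ge1$, its expected running time on the input $H_n$ is at most $Cn^Ce^{C\chi n}$. The constant $C$ does not depend on $\pi$, $n$ or $\chi$.
\end{theo}

See Appendix~\ref{app:filter} for the proof. We use a state grid, like the first discretization of \cite{CdS}, but only to propose trajectories. Rejection removes its error. When $\chi=0$ a mesh polynomial in $1/n$ is therefore enough, whatever the precision required later.

\subsection{Two generic properties}\label{sec:generic}

We say that $h$ is an \emph{$\eta$-tie} if at least two allowed decisions have excess at most $\eta$ at $h$. Ties cannot be ruled out, or even made unlikely one visit at a time. For example, if $c=0$, $\T=\{1\}$ and there are two decisions, their gap at date $t$ is $|\kappa(t,d)-\kappa(t,d')|$, whatever the observations. Its infimum over $t$ vanishes $\nu_\infty$-almost surely. What can be controlled is the number of ties along a whole trajectory.

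\begin{prop}\label{prop:ties}
For every $\alpha\in(0,1]$ there is an integer $p_0$, depending only on $\alpha$, $A$, $\gamma$ and $\bar r$, with the following property. For $p_0\le p\le\infty$ and $\nu_p$-almost every $\kappa$, there is $C<\infty$ such that
\begin{equation}\label{eq:T}
\sup_\pi\P^\pi\big(\text{at least $\alpha n$ of $H_1,\dots,H_n$ are $e^{-\alpha n}$-ties}\big)\le C\gamma^{2n}\qquad\text{for all }n\ge1 .
\end{equation}
\end{prop}

The second property says that a strategy with a small loss makes few mistakes, however small these mistakes may be.

\begin{theo}\label{th:square}
Let $p=\infty$ or $\gamma^p\le1/3$. For $\nu_p$-almost every $\kappa$, there is $C<\infty$ such that every strategy $\pi$ satisfies
\begin{equation}\label{eq:mistakes}
\E^\pi\sum_{n}\gamma^{\tau_n}\ind_{\{\Delta(H_n,d_n)>0\}}\le C\sqrt{\mathcal L(\pi)} .
\end{equation}
Consequently, for every $u\ge0$,
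\begin{equation}\label{eq:square}
\mathcal L(\pi)\le C^2u^2+2\,\E^\pi\sum_{n}\gamma^{\tau_n}\Delta(H_n,d_n)\ind_{\{\Delta(H_n,d_n)>u\}} .
\end{equation}
Both inequalities also hold for $\gamma=1$ on a finite horizon $N$, with a bounded terminal cost, for Lebesgue-almost every nonnegative tariff $(\kappa(t,d))_{t<N,\,d\in\A}$.
\end{theo}

These results are proved in Appendices~\ref{app:ties} and~\ref{app:square}. In both, the exceptional set does not depend on the strategy. This matters because the strategies that we compute depend on $\kappa$.

\subsection{Approximation of the value function}\label{sec:algo}

\subsubsection{Coarse test}

The first ingredient is the estimator of \cite{BJKK}, adapted to our costs and lapses. Its exponent $c_0$ may be large, so we use it at low precision only. A short proof is included in Appendix~\ref{app:coarse}.

\begin{lem}\label{lem:coarse}
There are $c_0$ and $C$, depending only on $A$ and $\gamma$, such that for every tariff, every $h$ and all $\eta,\beta\in(0,1)$, one can compute $\tilde Q(h,\cdot)$ satisfying
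\[
\P\Big(\max_d|\tilde Q(h,d)-Q(h,d)|>\eta/4\Big)\le\beta .
\]
This takes at most $C\eta^{-c_0}\log(2/\beta)$ draws, made at histories of length at most $|h|+C\log(2/\eta)$.
\end{lem}

To \emph{test} $h$ is to compute $\tilde Q(h,\cdot)$ with fresh randomness. The test \emph{recommends} $d$ if $\tilde Q(h,d)<\tilde Q(h,d')-\eta/2$ for all other allowed decisions $d'$. Otherwise it \emph{hesitates}. Outside an event of probability $\beta$, a recommended decision is exactly optimal, and hesitation occurs only at an $\eta$-tie.

\subsubsection{Runs}

Fix a depth $n$, and assume $n\beta\le1$. A \emph{run} from $(h,d)$, where $|h|<n$, begins with a draw at $(h,d)$. It then tests the current history and makes a draw with the recommended decision, repeatedly. It stops as soon as the test hesitates or the length reaches $n$. The run returns its final history $H$, the factor $D=\gamma^{t(H)-t(h)}$, and the sum $S\in[0,1]$ of the costs drawn along it, discounted to date $t(h)$.

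Since the recommended decisions are exactly optimal with high probability, $Q(h,d)$ is very close to $\E[S+DV(H)]$. The error of this identity is governed by $\beta$, not by the precision $\eta$ of the test.

\subsubsection{Multilevel correction at ties}

We define estimators $U_{k,l}(h)$ of $V(h)$. The index $k$ is the number of hesitations that we are prepared to resolve, and $l$ sets the precision. Put $U_{k,l}(h)=0$ if $k=0$, if $l=0$ or if $|h|=n$. Otherwise compute, for each allowed $d$,
\begin{equation}\label{eq:est}
\hat Q_{k,l}(h,d)=\Avg_{2^l}[S]+\sum_{j=1}^{l}\Avg_{2^{l-j}}\Big[D\big(U_{k-1,j}(H)-U_{k-1,j-1}(H)\big)\Big],
\end{equation}
and let $U_{k,l}(h)$ be the projection of $\min_d\hat Q_{k,l}(h,d)$ onto $[0,1]$. Here $\Avg_i$ is an average of $i$ independent copies, and different averages are independent. Each copy uses its own run from $(h,d)$, followed by fresh recursive calls.

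Let $\psi_k(h)$ be the maximum, over strategies started at $h$, of the probability that at least $k$ of the histories $H_i$ with $|h|<i\le n$ are $\eta$-ties. Set
\[
\rho_k(h)=\psi_k(h)+\gamma^{2(n-|h|)}+n\beta,\qquad b_{k,l}=(18A)^k\binom{k+l}{k}.
\]

\begin{prop}\label{prop:est}
For every tariff, all $k,l\geq0$ and $|h|\le n$,
\[
\E\big(U_{k,l}(h)-V(h)\big)^2\le b_{k,l}\big(2^{-l}+\rho_k(h)\big).
\]
When $\hat Q_{k,l}(h,d)$ is defined, the same bound holds for $\E(\hat Q_{k,l}(h,d)-Q(h,d))^2$. The computation uses at most $b_{k,l}2^l$ runs.
\end{prop}

The proof is in Appendix~\ref{app:est}. The overhead $b_{k,l}$ is exponential in the number $k$ of ties, whereas for a general problem one would pay such a factor at every visit. By Proposition~\ref{prop:ties}, $k$ can be a small fraction of the depth.

\subsection{Complexity for almost every tariff}

\begin{theo}\label{th:main}
For every $a>0$ there is an integer $p_0$, depending only on $a$, $A$, $\gamma$ and $\bar r$, with the following property. For $p_0\le p\le\infty$ and $\nu_p$-almost every $\kappa$, there is $C<\infty$ such that for all $\varepsilon\in(0,1)$:
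\begin{enumerate}
\item[(i)] an estimator $\hat V$ using at most $C\varepsilon^{-2-a}$ draws satisfies $\E(\hat V-V(h_0))^2\le C\varepsilon^2$;
\item[(ii)] a randomized strategy $\hat\pi$ using at most $C\varepsilon^{-1-a}$ draws along its whole trajectory satisfies $\mathcal L(\hat\pi)\le C\varepsilon$.
\end{enumerate}
The parameters of both algorithms depend only on $\varepsilon$, $a$, $A$ and $\gamma$.
\end{theo}

The estimator is $U_{k,l}(h_0)$, and the strategy minimizes a median of copies of $\hat Q_{k,l}$ at the observed history. The exponent $2$ in (i) cannot be lowered by a method that accesses the model through draws alone, since with a single decision the task is to estimate a mean. Under $\nu_\infty$, the conclusion holds almost surely for all $a>0$ at once.

\begin{cor}\label{cor:time}
Suppose that Assumptions \ref{H-dyn} and \ref{H-obs} hold. In the setting of Theorem~\ref{th:main}, the algorithms can be implemented in expected times
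\[
O(\varepsilon^{-2-a-C'\chi})\qquad\text{and}\qquad O(\varepsilon^{-1-a-C'\chi})
\]
respectively, where $C'$ does not depend on $a$, $\kappa$ or $\chi$. For a non-expanding process the exponents are thus $2+a$ and $1+a$, in every dimension and for every discount factor. For an arbitrary tariff, the value can still be computed with mean square error $\varepsilon^2$ in expected time polynomial in $1/\varepsilon$.
\end{cor}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Candidate strategy of the double discretization}\label{sec:cand}

We return to the setting of \cite{CdS}. There is no discount, the last visit occurs at a finite horizon $N$, and a terminal cost is charged. Write $g(y|x)$ for the observation density and $\Psi(\theta,y,d)$ for the Bayes update of a belief $\theta$. For a function $\varphi$ on $E$, let $\|\varphi\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant.

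\begin{hyp}\label{H-cand}
The stage and terminal costs are bounded and Lipschitz. There is $L<\infty$ such that $\|P\varphi(\cdot,d)\|_{BL}\le L\|\varphi\|_{BL}$ for all $\varphi$ and $d$. For every $y$ in the observation space, $g(y|\cdot)$ is positive and
\[
|\log g(y|x)-\log g(y|x')|\le L\min(\|x-x'\|,1).
\]
\end{hyp}

These properties are assumed or derived in \cite[Section 3.1 and Appendix A.2.2]{CdS}. The condition on $g$ holds, for instance, with Laplace or logistic noise and Lipschitz $F$.

Let $\Omega\ni x_0$ be a finite grid of $E$ whose projection moves points by at most $\mathcal D$. Let $\bar P$ be $P$ followed by this projection, and $\bar\Psi$ the Bayes update for $\bar P$. Let $p_\Gamma$ be a date-preserving projection onto a finite grid $\Gamma$ of dated beliefs on $\Omega$, which moves beliefs by at most $\bar{\mathcal D}$ in the $\ell^1$ norm. (In \cite{CdS} a grid point also records the last observation, which plays no role here.) Let $Q^\Gamma$ solve the dynamic programming equations of the finite model in which the state moves by $\bar P$ and each updated belief is projected by $p_\Gamma$. The candidate strategy $\bar\pi$ feeds the true observations into the recursion
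\[
\bar\theta_0=\delta_{x_0},\qquad \bar\theta_{n+1}=\bar\Psi(\bar\theta_n,Y_{n+1},d_n),
\]
and chooses $d_n$ to minimize $Q^\Gamma(p_\Gamma(\bar\theta_n,\tau_n),\cdot)$.

\begin{cor}\label{cor:cand}
Under Assumption \ref{H-cand}, for every tariff one has $\mathcal L(\bar\pi)\le C(\mathcal D+\bar{\mathcal D})$. For Lebesgue-almost every nonnegative tariff one has
\[
\mathcal L(\bar\pi)\le C(\mathcal D+\bar{\mathcal D})^2 .
\]
The constants depend on the model and on the tariff, but not on the grids.
\end{cor}

The proof is in Appendix~\ref{app:cand}. For almost every tariff, the strategy thus converges at twice the order guaranteed in \cite{CdS} for the value function from which it is built.

\section{Examples of impulse control problems}\label{sec:examples}

\subsection{Patient follow-up}

In the medical model of \cite{CdS}, a marker grows or decays exponentially at a rate that depends on the disease and on the treatment. Take as coordinates its logarithm $z\in[0,\bar z]$ and the time $u\in[0,\bar u]$ since the last jump. The flows translate both coordinates at constant speed, and we let each coordinate stop at the ends of its interval. Jumps change the mode and reset $u$. All these maps are non-expanding for the maximum norm, although the marker itself grows exponentially. The link function $F=e^z$ is Lipschitz, and Gaussian and truncated Gaussian densities have bounded variation. With Lipschitz intensities, Corollary~\ref{cor:time} therefore applies with $\chi=0$. The tariff gives the prices of visits and treatments over the calendar. Remission and death must be modelled here by random jumps: the boundary jumps used in the simulations of \cite{CdS} are outside Assumption~\ref{H-dyn}.

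\subsection{Dynamic reliability}

Let the mode record the condition of several components, and let the Euclidean variables be their capped ages. Ages increase at speeds that depend on the regime and on the mode. Failures and completed repairs change the mode and reset some ages. With Lipschitz hazards and a Lipschitz sensor, this is again a non-expanding process. Repairable systems are allowed, since the number of jumps need not be bounded. If the state is fully observed at visits, a draw is an ordinary simulation of the PDMP, and Theorem~\ref{th:main} applies even with boundary jumps.

\section{Conclusion}\label{sec:conclusion}

For a non-expanding PDMP and almost every tariff, neither hidden jumps nor the optimization over an infinite horizon raise the accuracy exponent appreciably above that of Monte Carlo integration. The reasons are that the filter can be sampled exactly and that few decisions along a trajectory are close calls.

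These are statements about rates. The constants depend on the tariff and can be very large, as can the period $p_0$, and we report no numerical experiments. Tariffs that are constant in time are not covered by the almost-everywhere result, although the proof of Theorem~\ref{th:main}(i) applies to any tariff satisfying \eqref{eq:T} for a small enough $\alpha$. We do not know whether Theorem~\ref{th:filter} extends to boundary jumps, or whether one may take $a=0$.

\appendix
\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th:filter}}\label{app:filter}

Fix a history $h$ of length $n\ge1$ and date $t\le n\bar r$. Its decisions determine the regime at all times, so we omit $\ell$.

\subsubsection{Scenarios}

Choose $\bar\lambda>0$ larger than the total jump intensity in every regime. Set $w_j=\lambda_j/\bar\lambda$ for $j\geq1$. Add a fictitious type $0$, with $G_0$ the identity and $w_0=1-\sum_{j\ge1}w_j$. Enlarging $L$, we may assume that all the $w_j$ are $L$-Lipschitz.

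A \emph{scenario} $\sigma$ is a finite list of events $(s_i,j_i)$ in $(0,t]\times\{0,\dots,J\}$, ordered by time. It defines a path $x^\sigma$ which starts at $x_0$, follows the flow, and undergoes $G_{j_i}$ at time $s_i$. Let $\Pi$ be the measure on scenarios under which the times form a Poisson process of rate $\bar\lambda$ and the types carry counting measure. By thinning, the joint density of the scenario and the observations is
\[
\varphi(\sigma)=\prod_iw_{j_i}\big(x^\sigma(s_i-)\big)\prod_{k=1}^nf\big(y_k-F(x^\sigma(\tau_k))\big).
\]
The likelihood of $h$ is $Z(h)=\int\varphi\,d\Pi$, and $\theta_h$ is the law of $x^\sigma(t)$ under $\varphi\,d\Pi/Z(h)$. We sample this law of $\sigma$ by rejection.

Since $f^u(z)$ exceeds $f(z)$ by at most the variation of $f$ on $[z-u,z+u]$, one has
\begin{equation}\label{eq:fu}
\int f^u\le1+2u\,\mathrm{TV}(f).
\end{equation}
Let $R=\sup F-\inf F$. Put $K=C_0n$, where $C_0$ is an integer larger than $(e-1)\bar\lambda\bar r+\log(1+2R\,\mathrm{TV}(f))$. Chernoff's bound gives
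\begin{equation}\label{eq:tail}
\P\big(\mathrm{Poisson}(\bar\lambda\bar rn)>K\big)\,\big(1+2R\,\mathrm{TV}(f)\big)^n\le1 .
\end{equation}

\subsubsection{Rounded paths and the envelope}

Cut time into cells of length $\delta$, where $1/\delta$ is an integer. Take a grid of $E$ containing $x_0$, with $O(\delta^{-2q})$ points, whose projection moves points by at most $\delta^2$. For a scenario with at most $K$ events, define the rounded path as follows. In each cell, first apply the maps $G_{j_i}$ of the events of that cell, in order, and then apply the flow for a time $\delta$. Project on the grid after each operation. Write $\bar x_i$ for the rounded state just before event $i$, and $\bar x(\tau_k)$ for the rounded state at the $k$-th visit.

The two paths go through the same sequence of modes. In a cell without events, an error $\xi$ between them becomes at most $e^{\chi\delta}\xi+\delta^2$. In a cell with $k\geq1$ events, the flow displaces each path by at most $L\delta$ in total. The error just before each event and at the end of the cell is therefore at most
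\[
e^{\chi k}\big(\xi+2L\delta+(k+1)\delta^2\big).
\]
There are at most $n\bar r/\delta$ cells and $K$ events. Hence $\|x^\sigma(s_i-)-\bar x_i\|$ and $\|x^\sigma(\tau_k)-\bar x(\tau_k)\|$ are all at most
\[
e^{\chi(n\bar r+K)}\big(2LK\delta+K\delta^2+n\bar r\delta\big).
\]
We make this at most $1/n$ by taking $1/\delta$ of order $n^2e^{\chi(\bar r+C_0)n}$. This choice depends on $h$ only through $n$.

Define
\[
\bar\varphi(\sigma)=
\begin{cases}
\displaystyle\prod_i\big(w_{j_i}(\bar x_i)+L/n\big)\prod_{k}f^{L/n}\big(y_k-F(\bar x(\tau_k))\big)&\text{if $\sigma$ has at most $K$ events},\\[3mm]
\displaystyle\prod_iw_{j_i}\big(x^\sigma(s_i-)\big)\prod_{k}f^{R}\big(y_k-F(x_0)\big)&\text{otherwise}.
\end{cases}
\]
Then $\bar\varphi\ge\varphi$. Write $\bar Z=\bar Z_1+\bar Z_2$ for the mass of $\bar\varphi\,d\Pi$, split according to these two cases.

\subsubsection{Sampling from the envelope}

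In the first case, $\bar\varphi$ depends only on the ordered list of types in each cell. Under $\Pi$, a given list of length $k$ has weight $e^{-\bar\lambda\delta}(\bar\lambda\delta)^k/k!$. The total weight of a sequence of lists is thus a product of edge weights along a path in an acyclic graph. A node of this graph records the current cell, the number of events so far in that cell, the total number of events, and the grid point. Each node has at most $J+2$ outgoing edges, one for each type and one to close the cell. The number of nodes is
\[
O\big(n\delta^{-1}K^2\delta^{-2q}\big)\le Cn^Ce^{C\chi n}.
\]
A backward summation computes $\bar Z_1$, and a forward pass then samples the lists. Given the lists, the event times are sorted uniform variables in each cell.

In the second case, $\bar Z_2=\P(\mathrm{Poisson}(\bar\lambda t)>K)\prod_kf^R(y_k-F(x_0))$. To sample, take a Poisson number of events conditioned to exceed $K$, whose mean is $O(n)$. Then take uniform times, and choose the types in turn with probabilities $w_j$.

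We can thus sample $\bar\varphi\,d\Pi/\bar Z$. Accepting with probability $\varphi/\bar\varphi$, and repeating until acceptance, gives exactly the required law. By Wald's identity, the expected time given $h$ is at most $Cn^Ce^{C\chi n}\bar Z(h)/Z(h)$.

\subsubsection{Number of trials}

Under $\pi$, the history $H_n$ has density $Z(h)\pi(h)$, where $\pi(h)$ is the product of the conditional probabilities of the successive decisions. Therefore
\[
\E^\pi\big[\bar Z(H_n)/Z(H_n)\big]\le\int\big(\bar Z_1(h)+\bar Z_2(h)\big)\pi(h)\,dh,
\]
where $dh$ sums over decisions and integrates over observations.

For $\bar Z_2$, bound the Poisson tail by that in \eqref{eq:tail}, and then integrate out $y_n,d_{n-1},\dots,y_1,d_0$ in this order. By \eqref{eq:fu} and \eqref{eq:tail}, the result is at most $1$.

For $\bar Z_1$, divide each event factor by its sum $1+(J+1)L/n$ over types, and each observation factor by $\int f^{L/n}$. The rounded path up to any visit depends only on earlier events and decisions. The normalized factors, together with the Poisson times and $\pi$, are therefore the transition laws of a process generated forward in time. Their integral over scenarios with at most $K$ events is at most $1$. Hence
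\[
\int\bar Z_1(h)\pi(h)\,dh\le\Big(1+\frac{(J+1)L}n\Big)^{C_0n}\Big(1+\frac{2L\,\mathrm{TV}(f)}n\Big)^n\le C .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:ties}}\label{app:ties}

Choose an integer $s$ with $\gamma^s\le1/5$. We call a family of dates \emph{separated} if their residues modulo $p$ are pairwise at cyclic distance at least $s$. For $p=\infty$ this refers to the ordinary distance.

\begin{lem}\label{lem:cube}
Let $p\ge s$. Let $h_1,\dots,h_k$ be histories with separated dates $t_1,\dots,t_k$, and let $d_i\ne d_i'$ be decisions allowed at $h_i$. Then
\[
\nu_p\big(|Q(h_i,d_i)-Q(h_i,d_i')|\le\eta\text{ for all }i\big)\le(4\eta/\bar\kappa)^k .
\]
\end{lem}

\begin{proof}
Freeze all coordinates of the tariff except the $k$ coordinates $z_i=\kappa_{t_i\bmod p,\,d_i}$. Separating the price paid at date $t_i$, write
\[
Q(h_i,d_i)-Q(h_i,d_i')=z_i+R_i(z).
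\]
The term $R_i$ depends on $z$ only through prices paid at dates later than $t_i$. The dates at which some coordinate of $z$ can be charged are at least $s$ apart, and $t_i$ is one of them. Replacing $z$ by $z'$ therefore changes the later costs of any strategy, discounted to date $t_i$, by at most
\[
\frac{\gamma^s}{1-\gamma^s}\|z-z'\|_\infty\le\frac14\|z-z'\|_\infty .
\]
The same bound holds for their infimum over strategies. As two values of $Q$ are involved, $R_i$ is $\frac12$-Lipschitz for the maximum norm.

If $z$ and $z'$ both satisfy the $k$ inequalities, then $\|z-z'\|_\infty\le2\eta+\frac12\|z-z'\|_\infty$, so that $\|z-z'\|_\infty\le4\eta$. The set of such $z$ lies in a cube of side $4\eta$, and Fubini's theorem concludes the proof.
\end{proof}

Choose an integer $k$ with $Ae^{-\alpha k}\le\gamma^3$, and set $p_0=\lceil4sk\bar r/\alpha\rceil$. Let $p\ge p_0$, $n>4sk/\alpha$ and $\eta=e^{-\alpha n}$.

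The dates of $H_1,\dots,H_n$ are distinct and lie in $[1,n\bar r]$. Any one of them fails to be separated from at most $2s(n\bar r/p+1)$ of them, itself included. Moreover $2sk(n\bar r/p+1)<\alpha n$. If at least $\alpha n$ of these histories are $\eta$-ties, a greedy selection therefore yields $k$ ties with separated dates.

For an allowed word $\mathbf d\in\A^n$, let $\P^{\mathbf d}$ be the law of $H_n$ when the decisions are fixed to $\mathbf d$. This law does not depend on $\kappa$. The law of $H_n$ under any strategy is dominated by $\sum_{\mathbf d}\P^{\mathbf d}$, since its density with respect to this sum is $\pi(h)\leq1$. Thus the left-hand side of \eqref{eq:T} is at most
\[
T_n(\kappa)=\sum_{\mathbf d}\P^{\mathbf d}\big(\text{some $k$ of $H_1,\dots,H_n$ are $\eta$-ties with separated dates}\big).
\]
There are at most $A^n$ words, $n^k$ choices of visits and $A^{2k}$ choices of pairs of decisions. Integrating first in $\kappa$, for fixed observations, Lemma~\ref{lem:cube} gives
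\[
\int T_n\,d\nu_p\le A^n\big(4nA^2e^{-\alpha n}/\bar\kappa\big)^k\le Cn^k\gamma^{3n}.
\]
So $\sum_{n>4sk/\alpha}\gamma^{-2n}T_n$ is integrable, and hence finite almost everywhere. The finitely many remaining values of $n$ are absorbed in the constant. \qed

\subsection{Proof of Theorem \ref{th:square}}\label{app:square}

We read $\gamma^\infty$ as $0$. Fix a coordinate $(i,d)$ of the tariff and freeze the others. Let $v(z)$ be the optimal value $V(h_0)$ as a function of $z=\kappa_{i,d}$, which we allow to range over $\R$. The cost of a strategy $\pi$ is affine in $z$, with slope
\[
m(\pi)=\E^\pi\sum_n\gamma^{\tau_n}\ind_{\{\tau_n\bmod p=i,\ d_n=d\}}\in\big[0,\tfrac32\gamma^i\big].
\]
Hence $v$ is concave, and $\mu=-v''$ is a positive measure of mass at most $\frac32\gamma^i$. Define
\[
M_{i,d}(\kappa)=\sup_{s>0}\frac{2v(z)-v(z+s)-v(z-s)}{s^2}.
\]
The numerator equals $\int(s-|z'-z|)_+\,\mu(dz')$, which is at most $s\,\mu((z-s,z+s))$. The Hardy--Littlewood maximal inequality for measures states that the set of $z$ where $\sup_s\mu((z-s,z+s))/(2s)>x$ has length at most $3\mu(\R)/x$. It gives
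\[
\nu_p(M_{i,d}>x)\le\frac{9\gamma^i}{\bar\kappa x}.
\]
Each $M_{i,d}$ is thus finite almost everywhere. When $p=\infty$, the Borel--Cantelli lemma also shows that $M_{i,d}\le\gamma^{i/2}$ for all but finitely many $(i,d)$. In all cases
\begin{equation}\label{eq:sumM}
\sum_{i,d}\sqrt{M_{i,d}(\kappa)}<\infty\qquad\text{for $\nu_p$-almost every }\kappa .
\end{equation}

Fix such a tariff, a strategy $\pi$ with loss $\zeta$, and a coordinate $(i,d)$. Call visit $n$ a \emph{mistake of type $(i,d)$} if $\tau_n\bmod p=i$, $d_n=d$ and $\Delta(H_n,d)>0$. Let $T$ be the first such visit and $G=\E^\pi[\gamma^{\tau_T}\ind_{\{T<\infty\}}]$. Let $\pi'$ follow $\pi$ before visit $T$ and act optimally from visit $T$ on. By \eqref{eq:loss}, $\mathcal L(\pi')\le\zeta$.

The two strategies contribute equally to their slopes before $T$. From $T$ on, $\pi$ contributes at least $\gamma^{\tau_T}$. The strategy $\pi'$ does not choose $d$ at visit $T$, so it contributes at most
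\[
\gamma^{\tau_T}\frac{\gamma^p}{1-\gamma^p}\le\frac12\gamma^{\tau_T}.
\]
Hence $m(\pi)-m(\pi')\ge G/2$. Using $\pi$ at the price $z-s$ and $\pi'$ at the price $z+s$ gives
\[
v(z-s)\le v(z)+\zeta-s\,m(\pi),\qquad v(z+s)\le v(z)+\zeta+s\,m(\pi').
\]
Adding these inequalities yields $sG/2\le M_{i,d}s^2+2\zeta$ for all $s>0$. Optimizing over $s$ gives $G\le4\sqrt{2M_{i,d}\zeta}$.

Mistakes of one type are at least $p$ dates apart. Their expected discounted number is therefore at most $G/(1-\gamma^p)\le6\sqrt{2M_{i,d}\zeta}$. Summing over types and using \eqref{eq:sumM} proves \eqref{eq:mistakes}.

Let $B$ be the expectation on the right-hand side of \eqref{eq:square}. By \eqref{eq:loss} and \eqref{eq:mistakes},
\[
\zeta\le Cu\sqrt\zeta+B\le\tfrac12\zeta+\tfrac12C^2u^2+B,
\]
which is \eqref{eq:square}.

On a finite horizon with $\gamma=1$, there are finitely many coordinates and each is charged at most once. The slopes lie in $[0,1]$, each $M_{i,d}$ is finite almost everywhere, and the argument applies with $\gamma^p$ replaced by $0$. \qed

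\subsection{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

Let $B$ be an integer, to be chosen below. Put $W_0=0$ and $\underline W_j(h)=\min_dW_j(h,d)$. With independent draws $(\mathsf c,H')$ at $(h,d)$ and fresh recursive calls, define
\[
W_l(h,d)=\Avg_{B^l}[\mathsf c]+\sum_{j=1}^{l-1}\Avg_{B^{l-j}}\Big[\gamma^r\big(\underline W_j(H')-\underline W_{j-1}(H')\big)\Big].
\]
Let $e_l$ be the supremum over $h$ of the $L^2$ norm of $\max_d|W_l(h,d)-Q(h,d)|$, so that $e_0\le1$. The mean of $W_l(h,d)$ is $\E[\mathsf c+\gamma^r\underline W_{l-1}(H')]$, which is within $\gamma e_{l-1}$ of $Q(h,d)$. Taking the maximum over $d$ of the centred parts costs a factor at most $\sqrt A$ in $L^2$. Therefore
\[
e_l\le\gamma e_{l-1}+\sqrt A\Big(B^{-l/2}+\sum_{j=1}^{l-1}B^{-(l-j)/2}(e_j+e_{j-1})\Big).
\]
Set $\vartheta=(1+\gamma)/2$ and $x=1/(\vartheta\sqrt B)$. Choose $B$ so large that $\gamma/\vartheta+7x\sqrt A\le1$. If $e_j\le\vartheta^j$ for all $j<l$, the bracket is at most $7x\vartheta^l$, and so $e_l\le\vartheta^l$.

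The number of draws satisfies $N_0=0$ and
\[
N_l\le A\Big(B^l+\sum_{j=1}^{l-1}B^{l-j}(1+N_j+N_{j-1})\Big),
\]
so $N_l\le(7AB)^l$ by induction. The recursion has depth at most $l$.

Take the least $l$ with $\vartheta^l\le\eta/8$. By Chebyshev's inequality, all coordinates of $W_l(h,\cdot)$ are within $\eta/4$ of their targets with probability at least $3/4$. Let $\tilde Q$ be the coordinatewise median of $O(\log(2/\beta))$ independent copies. By Hoeffding's inequality it has the required property. \qed

\subsection{Proof of Proposition \ref{prop:est}}\label{app:est}

We first record two properties of a run from $(h,d)$, for $k\geq1$.

Its tests are independent of its later draws, given the current history. Telescoping the dynamic programming equations shows that $\E[S+DV(H)]-Q(h,d)$ is the expected discounted sum of the excesses of the recommended decisions. There are at most $n$ tests and each fails with probability at most $\beta$. Hence
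\begin{equation}\label{eq:run1}
0\le\E[S+DV(H)]-Q(h,d)\le n\beta .
\end{equation}

Next, the run followed by a strategy attaining $\psi_{k-1}(H)$ is a randomized strategy started at $h$. Therefore
\[
\E\big[\psi_{k-1}(H)\ind_{\{H\text{ is an $\eta$-tie}\}}\big]\le\psi_k(h).
\]
If $H$ is not an $\eta$-tie, then either $|H|=n$ or a test has failed. Since $D\le\gamma^{|H|-|h|}$, we get $\E[D^2\psi_{k-1}(H)]\le\rho_k(h)$. We also have $D^2\gamma^{2(n-|H|)}\le\gamma^{2(n-|h|)}$. Thus
\begin{equation}\label{eq:run2}
\E\big[D^2\rho_{k-1}(H)\big]\le2\rho_k(h).
\end{equation}

We now argue by induction on $k$. If $k=0$, $l=0$ or $|h|=n$, the claimed bound is at least $1$ and there is nothing to prove. Otherwise write $\rho=\rho_k(h)$ and fix $d$. The induction hypothesis and \eqref{eq:run2} give
\[
e_j:=\E\big[D^2(U_{k-1,j}(H)-V(H))^2\big]\le b_{k-1,j}\big(2^{-j}+2\rho\big).
\]
The mean of \eqref{eq:est} telescopes to $\E[S+DU_{k-1,l}(H)]$. By \eqref{eq:run1}, its squared bias is at most $2(n\beta)^2+2e_l\le2\rho+2e_l$. Its variance is at most
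\[
2^{-l}+\sum_{j=1}^l2^{j-l}\cdot2(e_j+e_{j-1})\le2^{-l}+6\sum_{j=0}^l2^{j-l}e_j .
\]
We have $2^{j-l}e_j\le b_{k-1,j}(2^{-l}+2\rho)$, and the identity $\sum_{j=0}^l\binom{k-1+j}{k-1}=\binom{k+l}k$ gives
\[
\sum_{j=0}^lb_{k-1,j}=\frac{b_{k,l}}{18A}\ge1 .
\]
It follows that
\[
\E\big(\hat Q_{k,l}(h,d)-Q(h,d)\big)^2\le(2^{-l}+2\rho)\Big(1+8\,\frac{b_{k,l}}{18A}\Big)\le\frac{b_{k,l}}A\,(2^{-l}+\rho).
\]
The squared error of the minimum is at most the sum over $d$ of the squared errors, and projecting onto $[0,1]$ can only reduce it. This proves the error bounds.

By the same induction, the number $R_{k,l}$ of runs satisfies
\[
R_{k,l}\le A\Big(2^l+\sum_{j=1}^l2^{l-j}\big(1+R_{k-1,j}+R_{k-1,j-1}\big)\Big)\le A2^l\Big(2+\frac32\cdot\frac{b_{k,l}}{18A}\Big)\le b_{k,l}2^l .\qed
\]

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:time}}\label{app:main}

\subsubsection{Choice of the parameters}

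Choose $a'\in(0,1)$ so small that $(2+2a')/(2-a')<1+a/2$. For $\alpha\in(0,1]$ and an integer $m\geq1$, set
\[
n=3m,\qquad\eta=e^{-\alpha n},\qquad k=\lceil\alpha n\rceil,\qquad l=\lceil2m\log_2(1/\gamma)\rceil,\qquad\beta=\gamma^{2m}/n .
\]
We have $l\le C_\gamma n$ for a constant $C_\gamma$ depending only on $\gamma$. The inequality $\binom{k+l}k\le(e(k+l)/k)^k$ gives
\[
\log b_{k,l}\le(\alpha n+1)\log\big(18Ae(1+C_\gamma/\alpha)\big).
\]
As $\alpha\log(1/\alpha)\to0$ when $\alpha\to0$, we can fix $\alpha$, depending only on $a'$, $A$ and $\gamma$, such that for all $m$
\[
b_{k,l}\le C\gamma^{-a'm}\qquad\text{and}\qquad\eta^{-c_0}\le\gamma^{-a'm}.
\]
A run makes at most $n$ draws and $n$ tests. By Lemma~\ref{lem:coarse} and Proposition~\ref{prop:est}, one evaluation of $\hat Q_{k,l}(h,\cdot)$ therefore uses at most
\begin{equation}\label{eq:cost}
Cm^2\gamma^{-(2+2a')m}
\end{equation}
draws.

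Take $p_0$ from Proposition~\ref{prop:ties} for this $\alpha$, enlarged if necessary so that $\gamma^{p_0}\le1/3$. For $p\geq p_0$, fix a tariff for which both \eqref{eq:T} and \eqref{eq:square} hold. This is the case $\nu_p$-almost everywhere. By \eqref{eq:T},
\begin{equation}\label{eq:psi}
\psi_k(h_0)\le C\gamma^{6m}.
\end{equation}

\subsubsection{The value}

By \eqref{eq:psi} and Proposition~\ref{prop:est}, the estimator $\hat V=U_{k,l}(h_0)$ has mean square error at most $C\gamma^{(2-a')m}$. Take the least $m$ with $\gamma^{(2-a')m}\le\varepsilon^2$. Then \eqref{eq:cost} is $O(\varepsilon^{-2-a})$, which proves (i).

\subsubsection{The strategy}

At a history $h$ with $|h|<2m$, the strategy $\hat\pi$ computes the coordinatewise median of $Cm$ independent copies of $\hat Q_{k,l}(h,\cdot)$ and takes a minimizing decision. Afterwards it takes arbitrary decisions.

Call $h$ \emph{good} if $\psi_k(h)\le\gamma^{2m}$. Following $\hat\pi$ for $i$ visits and then maximizing the probability of $k$ further ties is a strategy, so $\E^{\hat\pi}\psi_k(H_i)\le\psi_k(h_0)$. By \eqref{eq:psi} and Markov's inequality, $H_i$ fails to be good with probability at most $C\gamma^{4m}$.

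At a good history of length less than $2m$ we have $\rho_k(h)\le3\gamma^{2m}$. Each $\hat Q_{k,l}(h,d)$ then has mean square error at most $4b_{k,l}\gamma^{2m}$. Put $u=8\sqrt{b_{k,l}}\,\gamma^m$. By Chebyshev's and Hoeffding's inequalities, the number $Cm$ of copies can be chosen so that all medians are within $u/2$ of their targets with probability at least $1-\gamma^{2m}$. On this event the decision has excess at most $u$.

Since $\Delta\le1$, inequality \eqref{eq:square} gives
\[
\mathcal L(\hat\pi)\le Cu^2+2\sum_{i<2m}\gamma^i\big(C\gamma^{4m}+\gamma^{2m}\big)+2\sum_{i\ge2m}\gamma^i\le C\gamma^{(2-a')m}.
\]
Take the least $m$ with $\gamma^{(2-a')m}\le\varepsilon$. By \eqref{eq:cost}, the total number of draws is at most $Cm^4\gamma^{-(2+2a')m}=O(\varepsilon^{-1-a})$. This proves (ii). \qed

\subsubsection{Running time}

We implement each draw by Theorem~\ref{th:filter}, followed by a simulation of one lapse by thinning. All draws are made at histories of length at most $n+C\log(2/\eta)\le Cm$, with $C$ depending only on $A$ and $\gamma$.

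The draws can be labelled in advance by their positions in the recursion. The number of labels obeys the bounds above, and some labels may go unused. Consider one label. The history at which its draw is made has been grown from $h_0$ by earlier draws and, for $\hat\pi$, by real visits. At each step of this growth, the decision and the choice to continue are made before the next observation is generated, and that observation has its correct conditional law given the history. On the event that the resulting history has length $i$, its law is therefore dominated by the law of $H_i$ under some randomized strategy.

Summing the bound of Theorem~\ref{th:filter} over $i\le Cm$, each label contributes expected time at most $Cm^Ce^{C\chi m}$. The remaining arithmetic takes time polynomial in $m$ per draw. Since $m\le C(1+\log(1/\varepsilon))$, the stated times follow. The powers of $m$ are absorbed because the inequality defining $a'$ is strict.

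For an arbitrary tariff, apply the same argument to Lemma~\ref{lem:coarse} with $\eta=\varepsilon$ and $\beta=\varepsilon^2/2$, and project $\min_d\tilde Q(h_0,d)$ onto $[0,1]$. \qed

\subsection{Proof of Corollary \ref{cor:cand}}\label{app:cand}

Let $d_E(\theta,\theta')=\sup\{|\theta\varphi-\theta'\varphi|:\|\varphi\|_{BL}\le1\}$. For beliefs on $\Omega$, this is at most their $\ell^1$ distance. Let $\theta$ be a belief on $E$ and $\bar\theta$ a belief on $\Omega$, and put $\xi=d_E(\theta,\bar\theta)+\mathcal D$.

By Assumption~\ref{H-cand}, for each decision the predicted laws $\theta P$ and $\bar\theta\bar P$ are within $C\xi$ for $d_E$. The expected stage costs also differ by at most $C\xi$. The function $x\mapsto g(y|x)/g(y|x_0)$ takes values in $[e^{-L},e^L]$ and has $BL$ norm bounded uniformly in $y$. The two predictive densities of the next observation therefore differ by at most $C\xi\,g(y|x_0)$, and so by at most $C\xi$ in $L^1$. Bayes' formula, whose denominators are at least $e^{-L}$ after division by $g(y|x_0)$, gives
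\begin{equation}\label{eq:bayes}
d_E\big(\Psi(\theta,y,d),\bar\Psi(\bar\theta,y,d)\big)\le C\xi\qquad\text{for every }y .
\end{equation}

Write $Q(\theta,t,d)$ for the exact action value at belief $\theta$ and date $t$. We claim that, for every $\theta$ and every $(\bar\theta,t)\in\Gamma$ with $t<N$,
\begin{equation}\label{eq:QQ}
|Q(\theta,t,d)-Q^\Gamma(\bar\theta,t,d)|\le C\big(d_E(\theta,\bar\theta)+\mathcal D+\bar{\mathcal D}\big).
\end{equation}
We use backward induction on $t$. At date $N$, the corresponding bound for the values holds because the terminal cost is Lipschitz. In the induction step, the tariffs cancel and the stage costs differ by at most $C\xi$. Exchanging the predictive densities costs at most $C\xi$, since all values are bounded. For each $y$, the two next beliefs are within $C\xi+\bar{\mathcal D}$ after projection, by \eqref{eq:bayes}. The induction hypothesis, which passes to minima over decisions, then applies to them. This proves \eqref{eq:QQ}.

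Iterating \eqref{eq:bayes} at most $N$ times shows that $d_E(\theta_{H_n},\bar\theta_n)\le C\mathcal D$ along every history, regardless of which model generated the observations. Apply \eqref{eq:QQ} to $\theta_{H_n}$ and $p_\Gamma(\bar\theta_n,\tau_n)$. Every decision of $\bar\pi$ then has excess at most $u=C(\mathcal D+\bar{\mathcal D})$. The linear bound follows from \eqref{eq:loss}. The quadratic bound follows from the finite-horizon form of \eqref{eq:square}, whose last term vanishes. \qed

\end{document}
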